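# Covariate overlap determines the label complexity of multi-objective learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-supervised multi-objective learning, each of $K$ tasks is solvable in a small class of complexity $d$, while good trade-offs lie in a much larger class. For Bregman losses, unlabeled data pays for the large class, and known methods reach error $\varepsilon$ with about $Kd/\varepsilon$ labels by first learning every task. We show that a trade-off can be far cheaper than its tasks, even if their labeling functions are unrelated. For every tuple of atomless covariate distributions and all large $d$, the minimax error of a linear trade-off with $n$ labels is, up to logarithmic factors, an explicit function $\Phi(d/n)$ of how the distributions overlap. In particular, $K$ is replaced by an effective number of distinguishable populations, which can be $1$. The optimal algorithm uses debiased pseudo-labels. We also use overlap to improve the known bound for all trade-offs simultaneously by up to $\sqrt K$, and to obtain a near-optimal label complexity for the min-max risk.

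## 1 Introduction

*Multi-objective learning* (MOL) asks for one model that balances several risks. A typical instance is a rating model that serves $K$ groups of users who disagree about which items are good. Items are cheap to collect, whereas every rating has to be paid for.

Formally, task $k$ has an excess risk $\mathcal E_k$. Given weights $\lambda$, we seek a model in a class $\mathcal G$ that nearly minimizes the *trade-off* $\sum_k\lambda_k\mathcal E_k$. Supervised methods pay for the complexity of $\mathcal G$ in labels [4, 5]. Wegel, So, Park and Yang [1] showed that this is avoidable for Bregman losses if each task is solvable in a class $\mathcal H_k$ of small complexity $d$. They fit one teacher per task and then train on pseudo-labels. With $n_k$ labels for task $k$ and enough unlabeled data, their fast rate is
$$\sum_k\lambda_k\frac d{n_k}.\tag{1}$$

For uniform weights, error $\varepsilon$ thus costs $Kd/\varepsilon$ labels, the price of learning all the tasks. This price is necessary when the tasks have disjoint supports. But such tasks never disagree on an input. Conflicts arise when the covariate distributions overlap, so we ask:

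> *For given covariate distributions, how many labels does a trade-off between $K$ unrelated tasks require?*

Our contributions are as follows.

- We define an *overlap profile* $\Phi_\lambda$ from the covariate distributions. For every atomless tuple and all large $d$, no learner with $n$ labels has worst-case error below $\Phi_\lambda(d/n)/L^2$, up to a universal constant, even with adaptive sampling. Here $L=\log(e\min\{K,n/d\})$ (Section 3.2).
- We give an algorithm with error $O(L\,\Phi_\lambda(d/n))$ for classes of size $2^d$. **Together, the two bounds characterize the label complexity** (Corollary 1). Up to logarithms, the algorithm multiplies the $k$th term of (1) by the largest posterior probability of task $k$ given a covariate, which can be $1/K$. It extends to unknown marginals (Section 4.2).
- With prescribed sample sizes, as in [1], we improve (1) simultaneously for all $\lambda$, by a factor of up to $\sqrt K$. The factor is optimal (Section 4.3).
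- For the min-max risk, the label complexity is $\widetilde\Theta(\kappa^\star d/\varepsilon+K/\varepsilon^2)$, where $\kappa^\star\in[1,K]$ measures overlap (Section 4.4).

The gain does not come from transferring labels between tasks. Where many tasks overlap, the optimal prediction is an average of many labeling functions. An average of poor teachers is accurate if their errors cancel, and cancellation can be enforced for arbitrary model classes.

## 2 Semi-supervised multi-objective learning on a label budget

### 2.1 Preliminaries and the individual tasks

We write $|\cdot|$ for the Euclidean norm. The symbols $c,C,\lesssim,\asymp$ refer to universal constants, and $\log$ is natural. We leave measurability implicit and assume that minimizers over $\mathcal G$ exist.

Labels lie in a compact convex subset $\mathcal Y$ of the unit ball of $\mathbb R^q$. Task $k\in[K]$ is a distribution $P^k$ on $\mathcal X\times\mathcal Y$. It has marginal $P_k$ and regression function $f_k=\mathbb E[Y^k\mid X^k=\cdot\,]\in\mathcal H_k\subseteq\mathcal G$, where $\mathcal G$ consists of maps $\mathcal X\to\mathcal Y$. We assume no relation between the $f_k$. The norm of $L^2(P_k)$ is $\|\cdot\|_k$.

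All tasks use a Bregman loss $\ell(y,a)=\phi(y)-\phi(a)-\langle\nabla\phi(a),y-a\rangle$ with $\nu$-Lipschitz $\nabla\phi$. The risk is $\mathcal R_k(g)=\mathbb E\,\ell(Y^k,g(X^k))$, and the excess risk is $\mathcal E_k(g)=\int\ell(f_k,g)\,dP_k$ [1, Lemma 1].

**Assumption 1 (Each task is learnable).** There is $d\ge1$ such that, for all $k$ and $j\ge0$, a possibly randomized learner maps $2^j$ samples of $P^k$ to $h_{k,j}\in\mathcal G$ with
$$e_{k,j}:=2^j\,\mathbb E\|h_{k,j}-f_k\|_k^2\le d .$$
The assumption holds in *summable form* if $\sum_je_{k,j}\le d$.

This is the usual parametric rate, and we use the learners as black boxes. Our algorithms only call them for $2^j<2d/\varepsilon$, so $d$ may absorb logarithmic factors. If $|\mathcal H_k|\le2^d$, the summable form holds with $128d$ in place of $d$ (Appendix A.3).

### 2.2 Trade-offs

For $\lambda$ in the probability simplex, put
$$\mathcal T_\lambda=\sum_k\lambda_k\mathcal E_k,\qquad \mathrm{Exc}_\lambda(g)=\mathcal T_\lambda(g)-\inf_{\mathcal G}\mathcal T_\lambda,$$
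$$\mu=\sum_k\lambda_kP_k,\qquad p_k=\frac{dP_k}{d\mu},\qquad w_k=\lambda_kp_k,\qquad f_\lambda=\sum_kw_kf_k .$$
We set $p_k=0$ if $\lambda_k=0$. Then $\sum_kw_k=1$, and $w_k(x)$ is the posterior probability that $x$ came from task $k$.

**Assumption 2 (Quadratic growth).** There is $\gamma\in(0,\nu]$ such that every $\mathcal T_\lambda$ has a minimizer $g_\lambda\in\mathcal G$ with $\mathrm{Exc}_\lambda(g)\ge\gamma\|g-g_\lambda\|_\mu^2$ for all $g\in\mathcal G$.

This follows from the strong convexity assumed for (1) in [1]. For the square loss and closed convex $\mathcal G$, it holds with $\gamma=1$ and $\nu=2$.

The *student* of a pseudo-labeling function $\hat f\in L^2(\mu)$ is a minimizer over $g\in\mathcal G$ of
$$\int\big(\langle\nabla\phi(g),g-\hat f\rangle-\phi(g)\big)\,d\mu .$$
If $\hat f$ takes values in $\mathcal Y$, this is $\int\ell(\hat f,g)\,d\mu$ up to a constant. Our pseudo-labels may leave $\mathcal Y$.

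**Lemma 1.** The student $\hat g$ of $\hat f$ satisfies, for all $g\in\mathcal G$,
$$\mathcal T_\lambda(\hat g)-\mathcal T_\lambda(g)\le\nu\|\hat f-f_\lambda\|_\mu\|\hat g-g\|_\mu .$$
Under Assumption 2, $\mathrm{Exc}_\lambda(\hat g)\le(\nu^2/\gamma)\|\hat f-f_\lambda\|_\mu^2$.

### 2.3 The learning problem

A learner repeatedly chooses a task and receives a fresh labeled sample from it, as in on-demand sampling [6]. It has *budget* $n$ if it draws at most $n$ samples in expectation on every instance. Except in Section 4.2, it knows the marginals. This is the *ideal* semi-supervised setting of [1].

**Definition 1.** Fix $P_1,\dots,P_K$ and $\lambda$. For the square loss on $\mathcal Y=[-1,1]$, let
$$\mathfrak M_\lambda(n,d)=\sup_{(\mathcal H_k),\,\mathcal G}\ \inf_{\text{budget }n}\ \sup_{(P^k)}\ \mathbb E\,\mathrm{Exc}_\lambda(\hat g).$$
The outer supremum is over classes with $|\mathcal H_k|\le2^d$ and closed convex $\mathcal G\supseteq\bigcup_k\mathcal H_k$. The inner one is over tasks with the given marginals and $f_k\in\mathcal H_k$.

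## 3 The overlap profile: A hardness result

### 3.1 The overlap profile

For $u\in[0,\infty)^K$, consider clipping each density $p_k$ at $u_k^2$. Define
$$b_u=\sum_k\lambda_k(p_k-u_k^2)_+,\qquad s(u)=\sum_k\lambda_ku_k .$$
The function $b_u\in[0,1]$ is the posterior weight that clipping discards.

**Definition 2.** The *overlap profile* and the *effective number of populations* are
$$\Phi_\lambda(t)=\min_u\Big\{\|b_u\|_\mu^2+t\,s(u)^2\Big\},\qquad \kappa_\lambda=\Big(\sum_k\sqrt{\lambda_k\|w_k\|_\infty}\Big)^2 .$$

**Lemma 2.** Let $t\in(0,1]$.

1. We have $t/2\le\Phi_\lambda(t)\le\min\{1,\kappa_\lambda t\}$ and $1\le\kappa_\lambda\le K$. Moreover, $\Phi_\lambda(t)/t\to\kappa_\lambda$ as $t\to0$.
2. For every $a>0$, $\Phi_\lambda(t)\le at+\sum_k\lambda_kP_k(p_k>a)$.

Identical marginals give $\kappa_\lambda=1$. Disjoint supports give $\kappa_\lambda=(\sum_k\sqrt{\lambda_k})^2$, and then $\kappa_\lambda d/n$ is exactly (1) under the best split of $n$ labels.

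### 3.2 A lower bound for every tuple of marginals

**Theorem 1.** Let $P_1,\dots,P_K$ be any atomless distributions and $\lambda$ any weights. Let $n\ge d$ and $L=\log(e\min\{K,n/d\})$. If $d\ge C2^KL$, then
$$\mathfrak M_\lambda(n,d)\ge c\,\frac{\Phi_\lambda(d/n)}{L^2}.$$

The factor $2^K$ only bounds the number of sets of tasks that occur in the construction. It can be replaced by $(K+1)V$ if the vector $(p_k)_k$ takes $V$ values. It can be replaced by $(CK)^{r+2}$ if the marginals lie in an $r$-dimensional exponential family.

**Proof outline.** We hide independent signs in small cells, each shared by a set of tasks. Each task may take part in only $d$ cells. To defeat adaptive learners, no task may offer unusually informative labels. We obtain both properties from the optimality conditions of a variant of the problem defining $\Phi_\lambda$. That problem is not convex, and we use its global optimality as well as its first-order conditions. The proof is in Appendix B.

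### 3.3 A debiased pseudo-labeling algorithm

Ordinary teachers can be biased in the same direction, in which case averaging them does not help. We remove the bias with the randomized telescoping sum of multilevel Monte Carlo [14, 15].

Fix an accuracy $\varepsilon\in(0,1]$ and a rate $a>0$. Let $j_0=\lceil\log_2d\rceil$ and $j_1=\lceil\log_2(d/\varepsilon)\rceil$. Draw independent coins $I_j\sim\mathrm{Ber}(q_j)$ with $q_j=\min\{1,a2^{-j}\}$. The *debiased teacher* of task $k$ is
$$\tilde h_k=\frac{I_{j_0}}{q_{j_0}}h_{k,j_0}+\sum_{j=j_0+1}^{j_1}\frac{I_j}{q_j}\,(h_{k,j}-h_{k,j-1}).$$
Here $h_{k,j}$ uses the first $2^j$ samples of the task, so $\tilde h_k$ needs $\max_jI_j2^j$ labels.

**Lemma 3.** Let $R$ be the number of levels with $q_j<1$. Under Assumption 1, the teacher uses at most $a(R+1)$ labels in expectation. It can be written as $\tilde h_k=h_{k,j_1}+z_k$, where $z_k$ has mean zero given $(h_{k,j})_j$, and
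$$\mathbb E\|h_{k,j_1}-f_k\|_k^2\le\varepsilon,\qquad \mathbb E\|z_k\|_k^2\le 6dR/a .$$
Under the summable form, $\mathbb E\|z_k\|_k^2\le8d/a$.

> **Algorithm 1 (Debiased pseudo-labeling).**
>
> *Input:* budgets $n_1,\dots,n_K$ and accuracy $\varepsilon$. Let $L_\varepsilon=\log(e\min\{K,1/\varepsilon\})$.
>
> 1. Independently for each $k$, compute $\tilde h_k$ with rate $a=n_k/(8L_\varepsilon)$.
> 2. Given $\lambda$ and $u$, return the student $\hat g_\lambda$ of $\hat f=\sum_k\lambda_k\min\{p_k,u_k^2\}\,\tilde h_k$.

The sample sizes are random, but they are drawn before any label is seen. When $K$ is large, most tasks may receive no labels.

## 4 Label complexity upper bounds

The results of Sections 4.1–4.4 are proved in Appendix C.

### 4.1 A matching bound

**Theorem 2.** Let Assumptions 1 and 2 hold. Let $n=\sum_kn_k$, with $n_k\ge n/(2K)$, and let $d/n\le\varepsilon\le1$. Algorithm 1 draws at most $n_k$ labels from task $k$ in expectation. For every $\lambda$ and $u$,
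$$\mathbb E\,\mathrm{Exc}_\lambda(\hat g_\lambda)\lesssim\frac{\nu^2}\gamma\Big(\varepsilon+\|b_u\|_\mu^2+L_\varepsilon^2\sum_k\lambda_k^2u_k^2\frac d{n_k}\Big).\tag{2}$$
Under the summable form of Assumption 1, $L_\varepsilon^2$ can be replaced by $L_\varepsilon$.

The choice $u_k^2=\|p_k\|_\infty$ gives $b_u=0$. It turns the sum in (2) into $\sum_k\lambda_k\|w_k\|_\infty\,d/n_k$, which should be compared with (1).

For a target $\lambda$, we instead let $u$ attain $\Phi_\lambda(d/n)$ and set
$$n_k=\frac n2\Big(\frac{\lambda_ku_k}{s(u)}+\frac1K\Big),\tag{3}$$
or $n_k=n/K$ if $s(u)=0$. The sum in (2) is then at most $2s(u)^2d/n$. This gives our main result.

**Corollary 1.** Under the conditions of Theorem 1,
$$c\,L^{-2}\,\Phi_\lambda(d/n)\ \le\ \mathfrak M_\lambda(n,d)\ \le\ C\,L\,\Phi_\lambda(d/n).$$
The upper bound holds for all marginals and all $n\ge d\ge1$.

By Lemma 2, a sufficiently small error $\varepsilon$ therefore costs $\kappa_\lambda d/\varepsilon$ labels, up to powers of $\log(eK)$.

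### 4.2 Finitely many unlabeled samples

The densities $p_k$ may be impossible to estimate. It suffices to find *some* marginals that fit the unlabeled data. For tuples of marginals $P,Q$, let
$$\operatorname{dist}(P,Q)=\max_k\sup_{\psi\in\Psi}\Big|\int\psi\,d(P_k-Q_k)\Big|,\qquad \Psi=\big\{\ell(g,g'),\ |g-g'|^2:\ g,g'\in\mathcal G\big\}.$$
Let $\hat P$ be the empirical marginals of an independent unlabeled sample. Write $\Phi_\lambda^Q$ for the profile of $Q$.

**Proposition 1.** Let Assumptions 1 and 2 hold, let $d/n\le\varepsilon\le1$, and suppose that $\operatorname{dist}(P,\hat P)\le\varepsilon/4$. Among all $Q$ with $\operatorname{dist}(Q,\hat P)\le\varepsilon/2$, choose one that minimizes $\Phi^Q_\lambda(d/n)$ up to a factor $2$. Run Algorithm 1 with (3) as if the marginals were $Q$. Then, given the unlabeled sample,
$$\mathbb E\,\mathrm{Exc}_\lambda(\hat g_\lambda)\lesssim\varepsilon+\frac{\nu^2}\gamma\Big(\varepsilon+L_\varepsilon^2\inf_{\operatorname{dist}(P',P)\le\varepsilon/4}\Phi_\lambda^{P'}(d/n)\Big).$$

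If $\Psi$ has pseudo-dimension $d_{\mathcal G}$, uniform convergence gives the hypothesis with probability $1-\delta$ from $C(1+\nu^2)(d_{\mathcal G}+\log(K/\delta))/\varepsilon^2$ unlabeled samples per task. The infimum can be much smaller than $\Phi_\lambda(d/n)$. Even mutually singular marginals count as overlapping if $\Psi$ cannot tell them apart.

### 4.3 All trade-offs with prescribed sample sizes

We now adopt the protocol of [1]. The sample sizes are given, and the guarantee must hold with high probability for all $\lambda$ at once.

**Theorem 3.** Let Assumption 2 hold, let $|\mathcal H_k|\le2^d$, and suppose that each task provides $m$ labeled samples. Put $D=d+K\log(2Km)+\log(1/\delta)$. There is a learner such that, with probability at least $1-\delta$, for all $\lambda$,
$$\mathrm{Exc}_\lambda(\hat g_\lambda)\lesssim\frac{\nu^2}\gamma\cdot\frac Dm\cdot\min\Big\{1,\ \Big(\|\lambda\|_\infty\sum_k\|w_k\|_\infty\Big)^{1/2}\Big\}.$$

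Here (1) equals $d/m$. For identical marginals the last factor is $\|\lambda\|_\infty^{1/2}$, which is $K^{-1/2}$ at the center of the simplex. The learner keeps a confidence set of teachers for each task. It then selects the teachers jointly, so that their weighted average fits the pooled labels.

### 4.4 The min-max risk

Define
$$\kappa^\star=\min_{\text{partitions of }[K]}\ \sum_{\text{blocks }B}\ \max_{k,l\in B}\Big\|\frac{dP_k}{dP_l}\Big\|_\infty\in[1,K],$$
where the norm is infinite unless $P_k\ll P_l$.

**Theorem 4.** Let $\ell$ be the square loss, let $\mathcal G$ be closed and convex, and let Assumption 1 hold. For $\varepsilon\in(0,1]$, there is a learner that returns $\hat g\in\mathcal G$ with $\mathbb E\max_k\mathcal R_k(\hat g)\le\min_{\mathcal G}\max_k\mathcal R_k+\varepsilon$ and has budget
$$C\Big(\frac{\kappa^\star d}\varepsilon\log^2\frac e\varepsilon\,\log\frac{eK}\varepsilon+\frac{K\log(eK)}{\varepsilon^2}\Big).$$

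### 4.5 Discussion of the bounds

**Tightness.** The following result, proved in Appendix D, shows that the logarithm in the upper bound of Corollary 1 is necessary. It also shows that the gains in Theorems 3 and 4 are the best possible, up to logarithms in the latter.

**Proposition 2.** Consider the square loss on $[-1,1]$, classes with $|\mathcal H_k|\le2^d$ for an integer $d$, and the class $\mathcal G$ of all measurable maps into $[-1,1]$. Let $\lambda$ be uniform.

1. If all marginals equal one atomless distribution and $n\ge d\ge CL^2$, then $\mathfrak M_\lambda(n,d)\asymp Ld/n$.
2. Let the tasks form clusters of size $r\ge C$, with one atomless marginal per cluster and disjoint supports across clusters. If $m\ge d\ge C\log r$, there are classes for which every learner with $m$ labels per task has worst-case expected error at least $cd/(m\sqrt r)$. The last factor in Theorem 3 equals $1/\sqrt r$ here.
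3. Let $K\ge2$, $\kappa\in[K]$ and $\varepsilon\le c$. Achieving the guarantee of Theorem 4 on all instances with $\kappa^\star\le\kappa$ requires budget $c(\kappa d/\varepsilon+K/\varepsilon^2)$.

**Scope.** Corollary 1 is specific to the marginals and the weights, but worst-case over classes of a given size. Theorem 2 bounds the expected error of each $\lambda$ separately. Without Assumption 2, Lemma 1 still gives an error of order $\nu$ times the square root of the bracket in (2). Theorem 4 concerns the risks, as is customary in multi-distribution learning, and does not cover the maximum of the excess risks. We have not optimized the unlabeled sample size or the running time.

## 5 Examples

### 5.1 Many opinions on a common population

Suppose that $dP_k/dP_l\le\eta^2$ for all $k,l$. This is one of the sufficient conditions for the norm equivalence used in [1]. Then $p_k\le\eta^2$, so $\kappa_\lambda\le\eta^2$ and $\kappa^\star\le\eta^2$. Any given trade-off costs $\widetilde O(\eta^2d/\varepsilon)$ labels, however many tasks there are and however much they disagree.

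One dataset also serves most trade-offs. With $n_k=n/K$ and $u_k=\eta$, Theorem 2 gives error $\widetilde O(\eta^2K\|\lambda\|_2^2\,d/n)$. Under the uniform law on the simplex, $\mathbb E\|\lambda\|_2^2=2/(K+1)$. The average error over all trade-offs is thus $\widetilde O(\eta^2d/n)$, whereas (1) gives $Kd/n$.

### 5.2 Gaussian covariates

Let $P_k=\mathcal N(m_k,I)$ with $|m_k|\le r$. By Jensen's inequality, $\log p_k\le\sum_l\lambda_l\log(dP_k/dP_l)$. Under $P_k$, the right side is Gaussian with mean at most $2r^2$ and standard deviation at most $2r$. Lemma 2 gives
$$\Phi_\lambda(t)\le\varepsilon+t\exp\big(2r^2+2r\sqrt{2\log(1/\varepsilon)}\big).$$
For fixed $r$, therefore, $d\,\varepsilon^{-1-o(1)}$ labels suffice, uniformly in $K$ and the ambient dimension.

### 5.3 Private niches

Let $\lambda$ be uniform and $P_k=(1-\pi)Q_0+\pi Q_k$, where $Q_0,\dots,Q_K$ have disjoint supports. Then
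$$\Phi_\lambda(t)\asymp t+\min\{\pi,Kt\}.$$
For the upper bound, take $u_k\equiv1$ or $u_k\equiv\sqrt K$. For the lower bound, recall that $\Phi_\lambda(t)\ge t/2$. Moreover, if $s(u)\le\sqrt K/4$, then half of the tasks have $u_k\le\sqrt K/2$, and $b_u\ge3/4$ on their niches.

Up to logarithms, the optimal error first falls like $d/n$. It then stalls at $\pi$ until $n\approx Kd/\pi$, and finally falls like $Kd/n$. No single overlap coefficient describes this curve.

## 6 Related work

**Semi-supervised MOL.** The setting and the pseudo-labeling approach are from [1], with a parametric precursor in [3]. Cheng et al. [2] extend them to diffusion models. These works estimate each task separately and add up the errors. The posterior-weighted average $f_\lambda$ appears in [1] and, as the distribution-weighted combining rule, in [13].

**Sharing labels between tasks.** Collaborative learning saves labels when the tasks share one labeling function [9] or a few of them [10]. Pentina and Lampert [12] label only some tasks and use discrepancies between marginals, but their bounds also need similar labeling functions. Agnostic multi-distribution learning needs no such assumption and costs $\widetilde\Theta((d_{\mathcal G}+K)/\varepsilon^2)$ labels [6, 7, 8]. Hanashiro, Shetty and Jaillet [11] obtain rates of the form $d/\varepsilon+K/\varepsilon^2$ for noisy classification with a *shared* Bayes classifier. Theorem 4 has this form with a different Bayes predictor for every task.

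**Techniques.** That bias limits the averaging of estimators is well known in distributed estimation [17]. Randomized debiasing comes from [14, 15] and was applied to stochastic optimizers in [16]. Clipping density ratios is truncated importance sampling [18]. Theorem 4 combines the game dynamics of [6] with a version of the online Newton step [19]. The planting argument in Appendix D is a form of Wyner's soft covering [20].

**Comparison of label complexities.** The table omits logarithmic factors and assumes known marginals.

| goal | previous bound | this paper |
|---|---|---|
| one linear trade-off | $(\sum_k\sqrt{\lambda_k})^2d/\varepsilon$ [1] | $d/\Phi_\lambda^{-1}(\varepsilon)\le\kappa_\lambda d/\varepsilon$ |
| all $\lambda$ with $\max_k\lambda_k\le2/K$, equal sample sizes, common marginal | $Kd/\varepsilon$ [1] | $\sqrt K(d+K)/\varepsilon$ |
| min-max risk | $(d_{\mathcal G}+K)/\varepsilon^2$ [7] | $\kappa^\star d/\varepsilon+K/\varepsilon^2$ |

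## 7 Conclusion

The number of labels that a trade-off requires depends on how much a covariate reveals about its task. When it reveals little, a compromise between arbitrarily many conflicting tasks is almost as cheap as one task. It remains open to find the analogue of $\Phi_\lambda$ for small $d$ and unstructured marginals, and to characterize the error for every tuple of marginals when sample sizes are prescribed.

# Appendix

## A Auxiliary results

### A.1 Proof of Lemma 1

Up to a constant, $\mathcal T_\lambda$ is the student objective with $f_\lambda$ in place of $\hat f$. Optimality of $\hat g$ therefore gives
$$\mathcal T_\lambda(\hat g)-\mathcal T_\lambda(g)\le\int\langle\hat f-f_\lambda,\nabla\phi(\hat g)-\nabla\phi(g)\rangle\,d\mu .$$
Cauchy–Schwarz gives the first claim. For the second, take $g=g_\lambda$ and use $\|\hat g-g_\lambda\|_\mu^2\le\mathrm{Exc}_\lambda(\hat g)/\gamma$. ∎

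### A.2 Proof of Lemma 2

Discard tasks with $\lambda_k=0$. By Jensen's inequality, $\int b_u\,d\mu\ge\sum_k\lambda_k(1-u_k^2)_+\ge1-s(u)$. Hence
$$\Phi_\lambda(t)\ge\min_s\{(1-s)_+^2+ts^2\}=t/(1+t).$$
The upper bounds follow from $u=0$ and from $u_k^2=\|p_k\|_\infty$. The bounds on $\kappa_\lambda$ follow from $\lambda_k\le\|w_k\|_\infty\le1$.

Suppose that $\Phi_\lambda(t)\le at$ along a sequence $t\to0$. The minimizers then have $s(u)^2\le a$ and $\|b_u\|_\mu\to0$. A limit point has $b_u=0$, so $u_k^2\ge\|p_k\|_\infty$ for all $k$, and $a\ge\kappa_\lambda$. This proves the limit.

For part 2, take $u_k^2=a$ and use $b_u^2\le b_u\le\sum_kw_k\mathbf 1\{p_k>a\}$. ∎

### A.3 Finite classes

This is the standard exponential weights argument; see [23]. Drop the index $k$. Put
$$Z_i(h)=|Y_i-h(X_i)|^2-|Y_i-f(X_i)|^2,\qquad \pi_i(h)\propto\exp\Big(-\tfrac1{32}\sum_{l<i}Z_l(h)\Big).$$
Since $f\in\mathcal H$, telescoping gives $\sum_{i\le m}-\log\mathbb E_{h\sim\pi_i}e^{-Z_i(h)/32}\le\log|\mathcal H|$ for every $m$.

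We have $|Z_i|\le4$, $\mathbb EZ_i(h)=\|h-f\|^2$ and $\mathbb EZ_i(h)^2\le16\|h-f\|^2$. Use $-\log y\ge1-y$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$. This gives
$$\sum_{i\ge1}\mathbb E\,\mathbb E_{h\sim\pi_i}\|h-f\|^2\le64\log|\mathcal H| .$$
Draw $h_j$ from $\pi_i$, with $i$ a uniform integer in $(2^{j-1},2^j]$. Then $\sum_je_j\le128\log|\mathcal H|$. ∎

### A.4 Three standard facts

**(F1) Assouad's bound.** Let $\xi$ be a uniform sign vector and let $\xi'$ be $\xi$ with coordinate $c$ flipped. For any estimator based on data with law $\mathbb P_\xi$,
$$\mathbb P(\hat\xi_c\ne\xi_c)\ge\tfrac12-\tfrac12\mathbb E\,\mathrm{TV}(\mathbb P_\xi,\mathbb P_{\xi'})\ge\tfrac14-\tfrac18\mathbb E\,\mathrm{KL}(\mathbb P_\xi\|\mathbb P_{\xi'}).$$
The second step uses $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}\le\frac12+\frac14\mathrm{KL}$.

**(F2) Adaptive sampling** [22]. If a learner draws $N_k$ samples from task $k$, the divergence between its transcripts under $(P^k)$ and $(\tilde P^k)$ is $\sum_k\mathbb E_P[N_k]\,\mathrm{KL}(P^k\|\tilde P^k)$.

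**(F3) Purification** [21]. Let finitely many finite atomless measures be given, together with measurable $\theta_1,\dots,\theta_m\ge0$ whose sum is at most $1$. There are disjoint sets $\Gamma_1,\dots,\Gamma_m$ such that $\mathbf 1_{\Gamma_l}$ and $\theta_l$ have the same integral under each of the measures.

## B Proof of Theorem 1

Give tasks with $\lambda_k=0$ a fixed distribution and ignore them. Write $t=d/n$, $\Phi=\Phi_\lambda(t)\in[t/2,1]$ and $\mu[\psi]=\int\psi\,d\mu$. Put $c_0=1/192$ and $\beta=c_0\sqrt{t\Phi}$. Then $c_0t/\sqrt2\le\beta\le\min\{1,\sqrt2c_0\Phi\}$.

**Step 1: Optimality conditions.** Let $u_k^0=\frac18(1+\frac1{K\lambda_k})$, so that $s(u^0)\le1/4$. Let $u$ be a global minimizer of
$$\|b_u\|_\mu^2+\beta s(u)\quad\text{over }u\ge u^0 .$$
It exists by continuity and coercivity. Write $b=b_u$. The right derivative in $u_k$ gives
$$\mu[b\mathbf 1\{p_k>u_k^2\}]\le\beta/(4u_k).$$
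If $u_k>u_k^0$, the left derivative gives $\mu[b\mathbf 1\{p_k\ge u_k^2\}]\ge\beta/(4u_k)$.

Since $\mu$ is atomless, there is a map $U:\mathcal X\to[0,1]$ with uniform law. By continuity, we can choose $\alpha_k\in[0,1]$ such that $A_k=\{p_k>u_k^2\}\cup\{p_k=u_k^2,\ U\le\alpha_k\}$ satisfies
$$\mu[b\mathbf 1_{A_k}]\le\beta/(4u_k),\quad\text{with equality if }u_k>u_k^0.\tag{4}$$

Let $B=\sum_kw_k\mathbf 1_{A_k}=b+\sum_k\lambda_ku_k^2\mathbf 1_{A_k}$. By (4),
$$\mu[bB]\ge\mu[b^2]+\tfrac\beta4\big(s(u)-\tfrac14\big)_+ .$$
By the definition of $\Phi$, either $\mu[b^2]\ge\Phi/2$, or $s(u)\ge\sqrt{\Phi/(2t)}\ge1/2$. In both cases,
$$\mu[bB]\ge c_0\Phi/12.\tag{5}$$

Next, for every $v>0$,
$$\mu[b\mathbf 1_{A_k}\mathbf 1\{p_k\ge v^2\}]\le\beta/v.\tag{6}$$
For $v\le u_k$, this follows from (4). For $v>u_k$, raise $u_k$ to $v$. This lowers $b$ by a function $\Delta\in[0,b]$ that equals $\lambda_k(v^2-u_k^2)$ on $\{p_k\ge v^2\}$. It therefore lowers $\mu[b^2]$ by $\mu[\Delta(2b-\Delta)]\ge\mu[b\Delta]$. Global optimality gives $\mu[b\Delta]\le\beta\lambda_k(v-u_k)$, which implies (6).

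**Step 2: Selecting one scale.** On $A_k$ we have $\sqrt{p_k}\ge u_k^0\ge1/8$. We also have $\sqrt{p_k}\ge1/(8K\lambda_k)\ge p_k/(8K)$, so $\sqrt{p_k}\le8K$. For powers of two $\rho$, let
$$A_{k,\rho}=A_k\cap\big\{\rho\le\min\{\sqrt{p_k},1/\beta\}<2\rho\big\}.$$
Only the values $\rho\in[1/8,\min\{8K,1/\beta\}]$ occur. Their number $J$ is at most $CL$. We have
$$\mu[b\mathbf 1_{A_{k,\rho}}]\le\beta/\rho,\qquad \mu[bp_k\mathbf 1_{A_{k,\rho}}]\le4\beta\rho.\tag{7}$$
The first bound is (6). If $2\rho\le1/\beta$, then $p_k<4\rho^2$ on $A_{k,\rho}$, and the second bound follows from the first. Otherwise, $\mu[bp_k]\le1<2\beta\rho$.

Choose $\rho$ such that $W=\sum_kw_k\mathbf 1_{A_{k,\rho}}$ has $\mu[bW]\ge\mu[bB]/J$. Let $S(x)=\{k:x\in A_{k,\rho}\}$. Set $\theta=b/(2JW)$ where $W>0$ and $W\ge b/(2J)$, and $\theta=0$ elsewhere. Then $\theta\in[0,1]$. Using $b\le B$ and (5),
$$\mu[\theta W^2]\ge\frac1{2J}\Big(\mu[bW]-\frac{\mu[b^2]}{2J}\Big)\ge\frac{\mu[bB]}{4J^2}\ge\frac{c_0\Phi}{48J^2}.\tag{8}$$
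Since $\theta W\le b/(2J)$, (7) gives, for every $k$,
$$\mu[\theta W\mathbf 1\{k\in S\}]\le\frac\beta{2J\rho},\qquad \mu[\theta Wp_k\mathbf 1\{k\in S\}]\le\frac{2\beta\rho}J.\tag{9}$$

**Step 3: Cells.** Let $\Pi\le2^K$ be the number of values of $S(\cdot)$, and put $r=2J\rho d/\beta$. Split $\{W>0\}$ into regions $E$ on which $S$ is constant and $2^{-i-1}<W\le2^{-i}$ for one $i\ge0$. Let $m_E=r\mu[\theta W\mathbf 1_E]$. By (F3), $E$ contains $\lfloor m_E\rfloor$ disjoint cells $\Gamma$ with
$$\mu[\psi\mathbf 1_\Gamma]=\mu[\theta\psi\mathbf 1_E]/m_E\quad\text{for }\psi\in\{W,W^2,Wp_1,\dots,Wp_K\}.$$
Write $S(\Gamma)$ for the value of $S$ on $\Gamma$, and $\sigma_\Gamma=\mu[W^2\mathbf 1_\Gamma]$. Since $\mu[W\mathbf 1_\Gamma]=1/r$, we have $\sigma_\Gamma\le2^{-i}/r$. The cells have three properties.

*(i) Each task is in few cells.* By (9), $k\in S(\Gamma)$ for at most $r\beta/(2J\rho)=d$ cells.

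*(ii) The total weight is large.* Rounding $m_E$ down loses at most $2^{-i}/r$ of $\mu[\theta W^2\mathbf 1_E]$. The total loss is at most $2\Pi/r\le12c_0\Pi\Phi/(Jd)$. If $d\ge1152\,\Pi J$, then (8) gives
$$\sum_\Gamma\sigma_\Gamma\ge\frac{c_0\Phi}{96J^2}.$$

*(iii) No task is very informative.* We have $\sigma_\Gamma P_k(\Gamma)\le(2/r)\,\mu[Wp_k\mathbf 1_\Gamma]$. By (9),
$$\sum_{\Gamma:\,k\in S(\Gamma)}\sigma_\Gamma P_k(\Gamma)\le\frac{4\beta\rho}{Jr}=\frac{2c_0^2\Phi}{J^2n}.$$

**Step 4: Testing.** For signs $\xi=(\xi_\Gamma)$, let task $k$ have labels in $\{\pm1\}$ with conditional mean
$$f_k=\tfrac12\sum_{\Gamma:\,k\in S(\Gamma)}\xi_\Gamma\mathbf 1_\Gamma .$$
By (i), these functions form a class $\mathcal H_k$ of size at most $2^d$. Let $\mathcal G$ consist of all measurable maps into $[-1,1]$. Then $\mathrm{Exc}_\lambda(\hat g)=\|\hat g-f_\lambda\|_\mu^2$, and $f_\lambda=\xi_\Gamma W/2$ on $\Gamma$.

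Put $\hat\xi_\Gamma=\operatorname{sign}\mu[\hat gW\mathbf 1_\Gamma]$. If $\hat\xi_\Gamma\ne\xi_\Gamma$, the cell contributes at least $\sigma_\Gamma/4$ to the error.

Let $\xi$ be uniform and let $\bar n_k$ be the expected number of samples drawn from task $k$, so that $\sum_k\bar n_k\le n$. By (F2), flipping $\xi_\Gamma$ gives an average divergence of at most $\sum_{k\in S(\Gamma)}\bar n_kP_k(\Gamma)$, because $\mathrm{KL}(\mathrm{Ber}(\frac34)\|\mathrm{Ber}(\frac14))\le1$. By (F1), (ii) and (iii),
$$\mathbb E\,\mathrm{Exc}_\lambda(\hat g)\ge\frac1{16}\sum_\Gamma\sigma_\Gamma-\frac1{32}\sum_k\bar n_k\sum_{\Gamma:\,k\in S(\Gamma)}\sigma_\Gamma P_k(\Gamma)\ge\Big(\frac{c_0}{1536}-\frac{c_0^2}{16}\Big)\frac\Phi{J^2}=\frac{c_0\Phi}{3072J^2}.$$
This proves the theorem whenever $d\ge C\Pi L$. ∎

**The number of patterns.** The set $S(x)$ is determined by the position of $U(x)$ among the $\alpha_k$ and by comparing each $p_k(x)$ with three thresholds. So $\Pi\le(K+1)V$ if $(p_k)_k$ takes $V$ values. In an exponential family of dimension $r'$, each $\log p_k$ is affine in the sufficient statistic and the log-density of $\mu$. Counting the faces of $3K$ hyperplanes in $\mathbb R^{r'+1}$ gives $\Pi\le(CK)^{r'+2}$.

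## C Proofs of the upper bounds

### C.1 Proof of Lemma 3

The levels with $q_j=1$ need at most $a$ labels together. Every other level adds at most $q_j2^j=a$ in expectation.

Define all $h_{k,j}$ on one infinite sample that is independent of the coins. Let $\Delta_{j_0}=h_{k,j_0}$ and $\Delta_j=h_{k,j}-h_{k,j-1}$ for $j>j_0$. Then $z_k=\sum_j(I_j/q_j-1)\Delta_j$ is conditionally centered, and
$$\mathbb E\|z_k\|_k^2\le\frac1a\sum_{j:\,q_j<1}2^j\,\mathbb E\|\Delta_j\|_k^2 .$$
The term $j_0$ is at most $2^{j_0}\le2d$. Every other term is at most $2e_{k,j}+4e_{k,j-1}$. Both variance bounds follow. Finally, $\mathbb E\|h_{k,j_1}-f_k\|_k^2\le d2^{-j_1}\le\varepsilon$. ∎

### C.2 Proofs of Theorem 2 and Corollary 1

There are at most $\log_2(1/\varepsilon)+2$ levels. Also, $2^{j_1}<2n$ and $n/a\le16KL_\varepsilon$, so $R\le\log_2(KL_\varepsilon)+6$. Use the first bound if $K>1/\varepsilon$ and the second otherwise. Either way, $R+1\le8L_\varepsilon$.

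Lemma 3 now gives the budget claim and $\mathbb E\|z_k\|_k^2\le384L_\varepsilon^2d/n_k$. In the summable case it gives $64L_\varepsilon d/n_k$.

Put $\bar w_k=\lambda_k\min\{p_k,u_k^2\}$. Then
$$\hat f-f_\lambda=\sum_k\bar w_kz_k+\sum_k\bar w_k(h_{k,j_1}-f_k)-\sum_k(w_k-\bar w_k)f_k .$$
We bound the expected squared $L^2(\mu)$ norm of each sum.

- The $z_k$ are independent and centered, and $\bar w_k^2\le\lambda_k^2u_k^2p_k$. So the first sum contributes at most $\sum_k\lambda_k^2u_k^2\,\mathbb E\|z_k\|_k^2$.
- By Jensen's inequality, the second contributes at most $\sum_k\lambda_k\mathbb E\|h_{k,j_1}-f_k\|_k^2\le\varepsilon$.
- The third has norm at most $b_u$ pointwise.

Lemma 1 gives (2).

For the upper bound in Corollary 1, suppose first that $n\ge128d$. Apply the summable case with $128d$ in place of $d$, with $\varepsilon=128d/n$, and with the allocation (3). Then use $\Phi_\lambda(128t)\le128\Phi_\lambda(t)$ and $t\le2\Phi_\lambda(t)$. If $n<128d$, the trivial bound $\mathrm{Exc}_\lambda\le4$ suffices. The lower bound is Theorem 1. ∎

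### C.3 Proof of Proposition 1

We have $\operatorname{dist}(P,Q)\le\varepsilon$. Every $P'$ in the infimum was a candidate for $Q$, so $\Phi_\lambda^Q(d/n)\le2\Phi_\lambda^{P'}(d/n)$.

For $j\le j_1$,
$$2^j\,\mathbb E\|h_{k,j}-f_k\|^2_{L^2(Q_k)}\le d+2^j\varepsilon\le3d .$$
So the computations in C.1 and C.2 hold under $Q$, up to a factor $3$. Let $\zeta$ be the norm of $\hat f-f_\lambda$, with $f_\lambda$ and the norm both defined from $Q$. Then $\mathbb E\zeta^2\lesssim\varepsilon+L_\varepsilon^2\Phi^Q_\lambda(d/n)$.

Let $x=\mathrm{Exc}_\lambda(\hat g_\lambda)$ be the true error. Pass from $P$ to $Q$, and apply the first part of Lemma 1 under $Q$ with the true minimizer $g_\lambda$. Then pass back to $P$ and use Assumption 2:
$$x\le2\varepsilon+\nu\zeta\sqrt{x/\gamma+\varepsilon}\le2\varepsilon+\frac{\nu^2\zeta^2}{2\gamma}+\frac{x+\gamma\varepsilon}2 .$$
Rearrange and use $\gamma\le\nu^2/\gamma$. ∎

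### C.4 Proof of Theorem 3

Write $\omega_k=\|w_k\|_\infty$ and $z(\lambda)=\|\lambda\|_\infty\sum_k\omega_k\ge1/K$.

**Discretization.** Split the simplex into at most $(Km+1)^K$ cells of $\ell_1$-diameter at most $1/m$. In each cell, choose a representative that minimizes $z$ up to a factor $2$, and use its model for the whole cell. Since $0\le\ell\le2\nu$, this adds at most $4\nu/m$ to the error, which the claimed bound absorbs. It remains to treat the representatives, to which we add the vertices.

**Concentration.** For such a $\lambda$, define
$$\hat\Lambda_\lambda(\psi)=\sum_l\frac{\lambda_l}m\sum_{i=1}^m\langle Y_i^l,\psi(X_i^l)\rangle,\qquad Z_\lambda(\psi)=\hat\Lambda_\lambda(\psi)-\langle f_\lambda,\psi\rangle_\mu .$$
The variable $Z_\lambda(\psi)$ is a sum of independent centered terms, each bounded by $2\|\lambda\|_\infty\|\psi\|_\infty/m$. Its variance is at most $\|\lambda\|_\infty\|\psi\|_\mu^2/m$.

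For $\psi=w_k(h-f_k)$, we have $\|\psi\|_\infty\le2\omega_k$ and $\|\psi\|_\mu^2\le\lambda_k\omega_k\|h-f_k\|_k^2$. By Bernstein's inequality and a union bound, with probability $1-\delta$, for all these $\lambda$, all $k$ and all $h\in\mathcal H_k$,
$$Z_\lambda\big(w_k(h-f_k)\big)\lesssim\sqrt{\frac{D\|\lambda\|_\infty\lambda_k\omega_k}m}\,\|h-f_k\|_k+\frac{D\|\lambda\|_\infty\omega_k}m.\tag{10}$$

**The learner.** If $\hat f$ minimizes $\|\psi\|_\mu^2-2\hat\Lambda_\lambda(\psi)$ over a set that contains $f_\lambda$, then
$$\|\hat f-f_\lambda\|_\mu^2\le2Z_\lambda(\hat f-f_\lambda).\tag{11}$$

First minimize over $\mathcal H_k$ at the $k$th vertex. By (10) and (11), the minimizer satisfies $\|\hat h_k-f_k\|_k^2\le C_1D/m$ for a universal $C_1$. Hence
$$\mathcal V_k=\{h\in\mathcal H_k:\|h-\hat h_k\|_k^2\le C_1D/m\}$$
contains $f_k$ and has squared diameter at most $4C_1D/m$.

For a representative $\lambda$, minimize over $\{\sum_kw_kh_k:h_k\in\mathcal V_k\}$ and return the student of the minimizer $\hat f$. Summing (10) over $k$ in (11) and using Cauchy–Schwarz gives
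$$\|\hat f-f_\lambda\|_\mu^2\lesssim\frac Dm\big(\sqrt{z(\lambda)}+z(\lambda)\big).$$
Jensen's inequality also gives $\|\hat f-f_\lambda\|_\mu^2\le4C_1D/m$. Take the smaller bound and apply Lemma 1. ∎

### C.5 Proof of Theorem 4

It suffices to achieve error $C\varepsilon$. Put
$$T=\lceil\varepsilon^{-2}\log(2K)\rceil,\quad N=KT,\quad \bar R=\log_2(1/\varepsilon)+2,\quad a=\frac{\kappa^\star d\bar R\log(eN)}{\varepsilon N}.$$

**The learner.** Start from any $g_1\in\mathcal G$ and run $T$ rounds of $K$ steps each. In round $\tau$, the Hedge algorithm [24] supplies weights $\lambda^\tau$. In step $i$ of the run, draw $k_i\sim\lambda^\tau$ and compute a fresh debiased teacher $\tilde h_i$ for task $k_i$, with rate $a$ and accuracy $\varepsilon$. With the measure $W_i=\frac12\sum_{l\le i}P_{k_l}$, set
$$g_{i+1}\in\arg\min_{g\in\mathcal G}\ 2\langle g_i-\tilde h_i,g\rangle_{k_i}+\|g-g_i\|_{W_i}^2 .$$
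Let $\bar g_\tau$ be the average of the iterates $g_i$ over the steps $i$ of round $\tau$. Draw one fresh sample per task, and give Hedge the $K$ losses of $\bar g_\tau$ as gains. At the end, return the average $\hat g$ of the $\bar g_\tau$.

By Lemma 3, the budget is at most $Na(\bar R+1)+KT$, which is of the claimed order.

**Regret of the model.** Let $\varrho_i=dP_{k_i}/dW_i$. The update is the $L^2(W_i)$-projection of $g_i-\varrho_i(g_i-\tilde h_i)$ onto $\mathcal G$. So for every $g\in\mathcal G$,
$$\|g_{i+1}-g\|_{W_i}^2\le\|g_i-g\|_{W_i}^2-2\langle g_i-\tilde h_i,g_i-g\rangle_{k_i}+\|\varrho_i\|_\infty\|g_i-\tilde h_i\|_{k_i}^2 .$$

Condition on the past and on $k_i=k$. We have the identity
$$\mathcal R_k(g_i)-\mathcal R_k(g)=2\langle g_i-f_k,g_i-g\rangle_k-\|g_i-g\|_k^2 .$$
With Lemma 3 and $2xy\le2x^2+y^2/2$, it gives
$$2\,\mathbb E\langle g_i-\tilde h_i,g_i-g\rangle_k\ge\mathcal R_k(g_i)-\mathcal R_k(g)+\tfrac12\|g_i-g\|_k^2-2\varepsilon .$$
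Lemma 3 also gives $\mathbb E\|g_i-\tilde h_i\|_k^2\le4+6d\bar R/a$.

Fix a partition attaining $\kappa^\star$. If step $i$ is the $r$th visit to a block whose density ratios are at most $\eta$, then $\|\varrho_i\|_\infty\le2\eta/r$. Hence $\sum_i\|\varrho_i\|_\infty\le2\kappa^\star\log(eN)$. Since $W_i-\frac12P_{k_i}=W_{i-1}$ and $W_0=0$, telescoping gives
$$\frac1N\sum_i\mathbb E\big[\mathcal R_{k_i}(g_i)-\mathcal R_{k_i}(g)\big]\le2\varepsilon+\frac{2\kappa^\star\log(eN)}N\Big(4+\frac{6d\bar R}a\Big)\lesssim\varepsilon.\tag{12}$$
The last step uses $\kappa^\star\le K$ and $\log(eKT)/T\lesssim\varepsilon$.

**Regret of the weights.** The gains lie in $[0,4]$ and are conditionally unbiased for $\mathcal R_k(\bar g_\tau)$. Hedge has regret $O(\sqrt{T\log(2K)})$. By Azuma's inequality, the expected maximum over $k$ of the accumulated noise has the same order. Using convexity twice,
$$\mathbb E\max_k\mathcal R_k(\hat g)\le\frac1T\sum_\tau\mathbb E\sum_k\lambda_k^\tau\mathcal R_k(\bar g_\tau)+C\varepsilon\le\frac1N\sum_i\mathbb E\,\mathcal R_{k_i}(g_i)+C\varepsilon .$$
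Conclude with (12) and $\mathcal R_{k_i}(g)\le\max_k\mathcal R_k(g)$. ∎

## D Proof of Proposition 2

### D.1 A planted construction

Let $K$ tasks share an atomless marginal $\mu$, and let $\lambda$ be uniform. Fix integers $d_0$ and $M_1,\dots,M_J$ with
$$2^{d_0}\ge12K,\qquad 5d_0J\le d,\qquad 6\sqrt K\le M_j\le K/64 .$$
Choose disjoint regions of masses $a_1,\dots,a_J$. Split region $j$ into $M_jd_0$ cells of equal mass, and put $\alpha_j=M_j^{-1/2}$.

Give each cell $c$ a uniform sign $\xi_c$. Given $\xi$, independently over tasks and cells, let $f_k$ take on cell $c$ of region $j$ a constant value in $\{\pm1\}$ with mean $\alpha_j\xi_c$. Set $f_k=0$ outside the regions, and $Y^k=f_k(X^k)$.

For each task and region, form a list of $2^{5d_0}$ sign vectors. The true vector sits at a uniform position, and the other entries are independent and uniform. Let $\mathcal H_k$ be the product of the lists of task $k$, so that $|\mathcal H_k|\le2^d$. The learner sees the lists. A lower bound on its average error therefore gives a worst-case lower bound for some realization of the classes.

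**Lemma 4.** Let $N_j'$ count the tasks from which the learner draws more than $d_0/(8a_j)$ samples. If $\mathbb EN_j'\le M_j/288$, then region $j$ contributes at least $a_j/(64M_j)$ to $\mathbb E\|\hat g-f_\lambda\|_\mu^2$.

*Proof.* Drop the index $j$, and note that the constraints force $M\ge24$. Call a task *opened* if more than $d_0$ of its drawn samples fall in the region, and let $N$ count the opened tasks. The probability that this happens within the first $d_0/(8a)$ samples of a task is at most $(e/8)^{d_0}\le2^{-d_0}$. So
$$\mathbb EN\le K2^{-d_0}+M/288\le M/144 .$$

Let $\xi,\xi'$ differ in one cell $c$ of the region. Let $z_k$ be the sign vector of task $k$ on the region. We help the learner in three ways:

- we reveal all covariates and all data and lists of the other regions;
- for every task, we reveal $O_k$, consisting of its list and its first $d_0$ labeled samples in the region;
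- when a task is opened, we reveal $z_k$.

This determines the original transcript. The first item has the same law under $\xi$ and $\xi'$, and the pairs $(z_k,O_k)$ are independent across tasks. So we can apply the chain rule.

The log-likelihood ratio of $z_k$ is bounded in absolute value by $\tau=\log\frac{1+\alpha}{1-\alpha}\le3\alpha$. The same holds for anything generated from $z_k$ without using $\xi$. Conditional laws therefore have log-likelihood ratios bounded by $2\tau$. In general, a bound $\tau'$ on the log-likelihood ratio implies $\mathrm{KL}\le2\tau'\,\mathrm{TV}\le2\tau'^2$. There are three contributions.

*Free samples.* They hit $c$ with probability at most $1/M$. They contribute at most $2\tau^2/M\le18/M^2$ per task.

*Lists.* Given the free samples, the density of $z_k$ with respect to the uniform law has second moment at most $2^{d_0}(1+\alpha^2)^{Md_0}\le(2e)^{d_0}$. The density of the list with respect to a uniform list is an average of $2^{5d_0}$ independent copies of that density. Its $\chi^2$-divergence from uniform is thus at most $4^{-d_0}$, under both $\xi$ and $\xi'$. The two conditional laws are within total variation $2^{-d_0}$. They contribute at most $4\tau2^{-d_0}\le6\cdot2^{-d_0}$ per task.

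*Openings.* Each contributes at most $8\tau^2\le72/M$.

The average divergence is therefore at most
$$\frac{18K}{M^2}+6K2^{-d_0}+\frac{72\,\mathbb EN}M\le\frac32 .$$
By (F1), the sign of $\int_c\hat g\,d\mu$ differs from $\xi_c$ with probability at least $1/16$. In that case, $\int_c(\hat g-\alpha\xi_c)^2d\mu\ge\alpha^2\mu(c)$.

On $c$ we have $\mathbb E(f_\lambda-\alpha\xi_c)^2\le1/K$ and $(\hat g-f_\lambda)^2\ge\frac12(\hat g-\alpha\xi_c)^2-(f_\lambda-\alpha\xi_c)^2$. Summing over cells gives at least $a(\frac1{32M}-\frac1K)\ge\frac a{64M}$. ∎

### D.2 Part 1

The upper bound is Corollary 1 with $\kappa_\lambda=1$.

For the lower bound, let $K'=\min\{K,\lfloor n/d\rfloor\}$. Form $K'$ blocks of $\lfloor K/K'\rfloor$ identical tasks, and give the remaining tasks the label $0$. This rescales $f_\lambda$ by at least $1/2$. So we may assume $K\le n/d$, at the cost of a constant factor. If $K$ is below a universal constant, make all tasks identical and apply Theorem 1 to a single task.

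Otherwise, let the $M_j$ be the powers of two in $[6\sqrt K,K/64]$, so that $J\asymp L$. Put
$$d_0=\lfloor d/(5J)\rfloor,\qquad a_j=\frac{M_jJd_0}{9216\,n}.$$
Then $\sum_ja_j\le Kd/n\le1$, and $d\ge CL^2$ ensures $2^{d_0}\ge12K$.

The thresholds $d_0/(8a_j)$ form a geometric sequence with ratio $2$. Those below a task's sample size sum to at most twice that size. Hence
$$\sum_j\frac{d_0}{8a_j}\,\mathbb EN_j'\le2n .$$
So at least half of the indices $j$ have $\mathbb EN_j'\le32na_j/(Jd_0)=M_j/288$. By Lemma 4, the error is at least $cJ^2d_0/n\asymp Ld/n$. ∎

### D.3 Part 2

Use the construction independently in each cluster, with $r$ in place of $K$ and
$$J=1,\qquad d_0=\lfloor d/5\rfloor,\qquad M_1=\lceil6\sqrt r\rceil,\qquad a_1=d_0/(8m).$$
Then $N_1'=0$, and data from other clusters is independent side information. By Lemma 4, the expected squared error under each cluster's marginal is at least $d_0/(512\,mM_1)$. Average over the clusters. ∎

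### D.4 Part 3

*The term $\kappa d/\varepsilon$.* Form $\kappa$ blocks of identical tasks, with marginals uniform on disjoint sets of $d$ points. Let the labels be $\pm1$ with mean $\alpha\xi_x$ at $x$, where $\alpha^2=16\varepsilon$. All Bayes risks are equal and can be attained simultaneously. So the excess min-max risk is at least the average squared error over the $\kappa d$ points. By (F1) and (F2), its expectation is at least
$$\alpha^2\Big(\frac14-\frac{C\alpha^2n}{\kappa d}\Big).$$
This exceeds $\varepsilon$ if $n\le c\kappa d/\varepsilon$.

*The term $K/\varepsilon^2$.* Let all marginals be uniform on $\{\pm1\}^{\lfloor K/2\rfloor}$. For each coordinate $l$, create two tasks with labels in $\{-1,0,1\}$ and
$$\mathbb E[Y\mid X]=\pm X_l/2,\qquad \mathbb E[Y^2\mid X]=\tfrac34\pm\delta_l .$$
Duplicate one task if $K$ is odd. Then
$$\max_k\mathcal R_k(g)=\tfrac34+\|g\|^2+\max_l|\delta_l-\langle g,X_l\rangle| .$$

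When all $\delta_l=0$, some coordinate $l$ receives at most $3n/K$ samples in expectation. Compare this instance with the one in which only this $\delta_l$ is changed, to $\delta=16\varepsilon\le1/8$. The excess is at least $|\langle\hat g,X_l\rangle|$ in the first instance. It is at least $|\delta-\langle\hat g,X_l\rangle|-\delta^2$ in the second.

By (F2), the divergence between the two transcripts is at most $C\delta^2n/K$. If $n\le cK/\varepsilon^2$, their total variation is at most $1/2$. In one of the instances, the excess is then at least $\delta/2-\delta^2$ with probability at least $1/4$. Its expectation is at least $3\delta/32>\varepsilon$. ∎
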